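# Samples Do Not Reveal the Normalizing Constant: A Sharp Threshold for Nonparametric Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise Markov random field of bounded degree can be fitted in polynomial time without computing its normalizing constant. The constant is needed, however, to report a likelihood. The classical hardness theorems do not settle whether it can be found, because a statistician also holds samples from the model.

We settle this question for densities on $[0,1]^d$ with smooth potentials, maximum degree $\Delta$ and edge potentials bounded by $\beta$. If $(\Delta-1)\tanh\beta<1$, the density can be estimated and normalized in polynomial time. If $(\Delta-1)\tanh\beta>1$, then under a standard cryptographic assumption no polynomial-time algorithm finds the log-partition function to within $d^{1-\delta}$, for any $\delta>0$. This holds even when the algorithm is given the true potentials and any polynomial number of samples. The same conclusion holds for the antiferromagnetic Ising and hard-core models throughout their non-uniqueness regions.

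Above the threshold, it follows that every efficient estimator which reports a valid likelihood, or a variational lower bound on one, has worst-case risk at least $d^{1-\delta}$. The uniform density has risk $O(d)$, and an efficient unnormalized estimator has vanishing risk.

# 1 Introduction

A density estimate is usually judged by the log-likelihood it assigns to held-out data. In high dimensions estimation requires structure, and a natural choice is the *pairwise graphical model*. For a graph $G=(V,E)$ with $V=\{1,\ldots,d\}$, this is

$$
p_f(x)=e^{f(x)-Z(f)},\qquad f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j),\qquad Z(f)=\log\int_{[0,1]^d}e^{f}. \tag{1}
$$

[Janofsky, 2015] studies this model with smooth unknown potentials and develops two practical estimators. The first replaces the *log-partition function* $Z$ by the tree-reweighted upper bound of [Wainwright et al., 2005]. It reports a valid bound on the held-out likelihood, but the bound may be loose. The second uses score matching [Hyvärinen, 2005], which has consistency guarantees but leaves $Z$ unknown. The thesis closes by asking what polynomial-time estimators can attain, and by calling for a better understanding of variational methods. We ask whether one efficient estimator can both be accurate and report its likelihood.

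There is reason to hope so. The data determine the mean parameters, which form the gradient of $Z$, and methods such as noise-contrastive estimation [Gutmann and Hyvärinen, 2012] treat $Z$ as one more parameter to learn. Moreover, the known hardness proofs for $Z$ encode a maximum cut problem, and a single sample from the resulting model displays an optimal or nearly optimal cut. Those proofs say nothing once data are available.

We show that data nevertheless leave the boundary of tractability where it was. Our argument passes through two discrete models. Each gives $\sigma\in\{0,1\}^V$ the weight $\lambda^{\sum_i\sigma_i}\prod_{(i,j)\in E}\psi(\sigma_i,\sigma_j)$, and we write $Z(G)$ for the logarithm of the total weight.

**Example 1.1** (Antiferromagnetic Ising model). Here $\lambda=1$, and $\psi$ equals $e^{-2\beta}$ on equal spins and $1$ otherwise. We call the model *supercritical* for degree $\Delta$ if $(\Delta-1)\tanh\beta>1$.

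**Example 1.2** (Hard-core model). Here $\psi(1,1)=0$, and $\psi=1$ otherwise. The model is supercritical if $\lambda>(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

In both cases the condition describes non-uniqueness of the Gibbs measure on the $\Delta$-regular tree.

## 1.1 Previous Work

Without data, the complexity of these two models is well understood. Below the thresholds, $Z$ can be approximated efficiently [Weitz, 2006; Sinclair et al., 2014]. Above them, approximation is NP-hard [Sly, 2010; Galanis et al., 2014, 2016], even to within a small multiple of $d$ [Sly and Sun, 2014]. Recovering the parameters from the mean parameters alone is also hard [Bresler et al., 2014; Montanari, 2015]. That last obstacle disappears when whole samples are available. The parameters can then be learned at any bounded interaction strength [Klivans and Meka, 2017; Shah et al., 2021; Daskalakis et al., 2025].

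Several hardness results do allow samples. Entropy is hard to approximate for distributions specified by a sampler [Goldreich and Vadhan, 1999; Dvir et al., 2011], and there are cryptographic lower bounds for score estimation [Song, 2024; Chewi et al., 2025]. In those problems the algorithm is not given an unnormalized density. In identity testing [Blanca et al., 2020], the difficulty is that the samples may come from a different model.

The closest work is [Risteski and Vuong, 2026]. They show that generating fresh samples from an Ising model is cryptographically hard just beyond the spectral threshold, even given the parameters and training samples. We follow them in granting both inputs, and in placing a cryptographic problem inside a model just past a threshold. Hardness of generation does not yield hardness of normalization, since the usual reduction from sampling to counting would require data from conditioned models. To our knowledge, hardness of normalization from samples was not previously known for fully observed bounded-degree models at any fixed interaction strength.

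Section 2 states our results. The lower bounds are the main contribution and are proved in Appendix A. The matching upper bounds use established techniques and are proved in Appendix B.

## 1.2 Notation and Preliminaries

Fix $\Delta\ge3$ and $\beta,L>0$. Let $\mathcal P_d=\mathcal P_d(\Delta,\beta,L)$ be the class of densities (1) for which $G$ has maximum degree at most $\Delta$, $|f_{ij}|\le\beta$, $|f_i|\le L$, and all potentials are $L$-Lipschitz. The data $X^1,\ldots,X^n$ are independent draws from some $p\in\mathcal P_d$. We write KL for relative entropy and TV for total variation distance. The letter $C$ denotes constants that depend only on fixed parameters.

Algorithms may be randomized. An algorithm is *efficient* if its running time, and hence its sample size, is polynomial in $d$. Potentials are accessed by evaluation. In the lower bounds, real numbers are presented through polynomially many binary digits, and we allow any family of polynomial-size circuits. We describe the upper bounds in real arithmetic; polynomial precision suffices to implement them.

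The *advantage* of a circuit in distinguishing two distributions is the absolute difference of its acceptance probabilities.

# 2 Likelihood Evaluation from Data

## 2.1 Problem Formulation

A *likelihood estimator* maps the data, a point $x$ and its own random choices to a number $\ell(x)$. We require only that it be *valid*, meaning that for every $p\in\mathcal P_d$,

$$
\mathbb E\int e^{\ell(x)}\,dx\le1. \tag{2}
$$

With $X\sim p$ a held-out observation, its risk is

$$
\operatorname{Risk}(\ell,p)=\mathbb E\,[\log p(X)-\ell(X)].
$$

This is nonnegative by Jensen's inequality. The uniform density, $\ell=0$, has risk at most $(2L+\Delta\beta)d$.

**Example 2.1** (Normalized estimators). If $\ell=\log\widehat p$ for a density estimate $\widehat p$, the risk is $\mathbb E\,\mathrm{KL}(p\mid\widehat p)$. This covers forests, copulas, mixtures, autoregressive models and normalizing flows. The estimate need not be pairwise.

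**Example 2.2** (Variational bounds). If $Q\ge Z$, then $\ell=\widehat f-Q(\widehat f)$ is valid. The tree-reweighted estimator has this form.

**Example 2.3** (Latent variables). Given a fitted joint density $\widehat p(x,w)$ and an encoder $r(w\mid x)$, draw $W\sim r(\cdot\mid x)$ and put $\ell(x)=\log\{\widehat p(x,W)/r(W\mid x)\}$. This is valid, and its mean is the evidence lower bound.

## 2.2 Main Results

We begin with the assumption used in the lower bounds. A *pairing of index $k$* consists of cyclic groups $\mathbb G_1,\mathbb G_2,\mathbb G_3$ of prime order $q\ge2^k$, generators $g_1,g_2$ of the first two, and a bilinear map $e:\mathbb G_1\times\mathbb G_2\to\mathbb G_3$ with $e(g_1,g_2)\ne1$. Elements have unique encodings of a fixed length. Membership, multiplication and $e$ are computed by circuits of size polynomial in $k$.

Write $[x]_i=g_i^x$, applied entrywise to vectors and matrices. The pairing is *$T$-secure* if, for $i=1,2$, no circuit of size $T$ has advantage above $1/100$ in distinguishing

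$$
([x]_i,[y]_i,[xy]_i)\qquad\text{from}\qquad([x]_i,[y]_i,[xy+\kappa]_i).
$$

Here $x,y$ are uniform in $\mathbb Z_q$ and $\kappa$ is uniform in $\mathbb Z_q\setminus\{0\}$.

**Assumption 2.1.** There is a sequence of pairings such that, for every $c$, the pairing of index $k$ is $k^c$-secure for all large $k$.

This is the symmetric external Diffie–Hellman (SXDH) assumption against circuits, which is standard in pairing-based cryptography [Groth and Sahai, 2008]. Its *subexponential form* asserts $\exp(k^{c_0})$-security for some $c_0\in(0,1)$.

### 2.2.1 Normalization

**Theorem 2.2.**

*(a) Suppose $(\Delta-1)\tanh\beta<1$. Given the potentials of $p_f\in\mathcal P_d$ and no data, one can compute $Z(f)$ to within $\epsilon$, with probability at least $1-\eta$, in time polynomial in $d$, $1/\epsilon$ and $\log(1/\eta)$.*

*(b) Suppose $(\Delta-1)\tanh\beta>1$, $L$ is at least a constant $L_0(\Delta,\beta)$, and Assumption 2.1 holds. Fix $\delta>0$ and an efficient algorithm that receives both the potentials and independent samples from $p_f$. For every large $d$, there is a $p_f\in\mathcal P_d$ on which its output satisfies*

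$$
\mathbb P\big(|\widehat Z-Z(f)|>d^{1-\delta}\big)\ge2/5.
$$

The hard models use a fixed finite list of real-analytic potentials. Part (b) therefore holds over Sobolev balls of any order and sufficiently large radius.

**Theorem 2.3.** *Under Assumption 2.1, the conclusion of Theorem 2.2(b) holds for every supercritical antiferromagnetic Ising model and every supercritical hard-core model, on $d$-vertex graphs of maximum degree at most $\Delta$.*

**Corollary 2.4.** *In each of these three supercritical settings, for every large $d$, an efficient estimator of the entropy errs by more than $d^{1-\delta}$ with probability at least $1/3$ on some model, even if it is given the potentials.*

### 2.2.2 Risk

We now turn to density estimation, where the graph and the potentials are unknown.

**Theorem 2.5.**

*(a) For every $\beta$, there is an estimator $\widehat f$ of the potentials with $\sup_{p\in\mathcal P_d}\mathbb E\,\mathrm{KL}(p\mid p_{\widehat f})\le\epsilon$. Its sample size and running time are polynomial in $d/\epsilon$.*

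*(b) If $(\Delta-1)\tanh\beta<1$, there is a valid likelihood estimator with $\sup_{p\in\mathcal P_d}\operatorname{Risk}(\ell,p)\le\epsilon$. Its sample size and running time are polynomial in $d/\epsilon$.*

*(c) Under the hypotheses of Theorem 2.2(b), every efficient valid likelihood estimator satisfies, for every $\delta>0$ and all large $d$,*

$$
\sup_{p\in\mathcal P_d}\operatorname{Risk}(\ell,p)\ge d^{1-\delta}.
$$

*This remains true if the estimator is given the potentials.*

**Remark 2.6.** Under the subexponential form of Assumption 2.1, $d^{1-\delta}$ may be replaced by $d/(\log d)^C$ in all the lower bounds. No efficient valid estimator then improves on the worst-case risk of the uniform density by more than a polylogarithmic factor.

**Remark 2.7.** The proof of Theorem 2.5(c) also applies to the two discrete models, with a sum in (2). By Kraft's inequality, minus the length in nats of a prefix code is a valid $\ell$. Thus an efficient prefix coder for these classes wastes $d^{1-\delta}$ nats per observation in the worst case, after any polynomial amount of training.

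## 2.3 Discussion

We briefly describe the proof. A reduction must supply the algorithm with data, so it cannot hide its secret in the typical configurations of the model. We hide the *number* of typical configurations. Pairings provide a set whose members can be recognized and sampled, but whose size cannot be determined. This set is a group, so new members are easy to produce from old ones. The obstruction is therefore different from a difficulty of generation.

We then encode the set in a spin system using the phase gadget of [Sly, 2010]. The difficulty is that the algorithm may request far more samples than the model has vertices. The simulation error $\eta$ must be correspondingly small, while the known error bound for the gadget is only a small inverse power of its size.

We resolve this with a layered encoding that needs only logarithmically many terminals per gadget. All boundary conditions of a gadget can then be tabulated, and its error can be removed by rejection sampling. The resulting graph has size polynomial in $\log(1/\eta)$, and the simulator has size polynomial in $1/\eta$. Disjoint copies of this graph amplify the gap in $Z$. Finally, an exact identity transfers both $Z$ and the samples to a model with analytic potentials, at an arbitrarily small cost in $\beta$.

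# 3 Conclusions

The two practical estimators of [Janofsky, 2015] reflect a real division. Above the threshold, and under Assumption 2.1, an efficient method can fit the density accurately over the whole class, but it cannot also report a valid likelihood that is close to the truth. Below the threshold it can do both.

Three questions remain. We have not treated the critical case $(\Delta-1)\tanh\beta=1$. We have not optimized the polynomial sample sizes in Theorem 2.5. Finally, we do not know whether the lower bounds can be raised to a constant multiple of $d$, as they can for normalization without data.

# A Proofs of the Lower Bounds

Throughout this appendix the size of a circuit counts its inputs as well as its gates. A circuit may have an *auxiliary input*, drawn from an arbitrary distribution independently of its true input. That distribution need not be efficiently samplable. Fixing the auxiliary input at its best value does not decrease the advantage, so $T$-security applies to such circuits.

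For a circuit $R(a,z)$, write $S_a=\{z:R(a,z)=1\}$.

## A.1 A Set of Hidden Size

The next lemma uses subspace arguments familiar from pairing-based cryptography [Groth and Sahai, 2008; Escala et al., 2013] and the rerandomization of [Naor and Reingold, 2004].

**Lemma A.1.** There are a circuit $R$ of size polynomial in $k$ and two distributions for $a$, with $|S_a|=q$ under the first and $|S_a|=q^2$ under the second, having the following property. If the pairing is $(kT)^C$-secure, then a circuit of size $T$, given $a$ and independent uniform elements of $S_a$, has advantage at most $2/100$ in distinguishing the two cases.

*Proof.* For $A\in\mathbb Z_q^{2\times3}$, let $a=[A]_1$ and

$$
S_a=\{[z]_2:z\in\mathbb Z_q^3,\ Az=0\}.
$$

The circuit $R$ checks the encodings and the two equations $\prod_{j}e([A_{ij}]_1,[z_j]_2)=1$, $i=1,2$. Draw $\alpha,\gamma,u,b$ uniformly from $\mathbb Z_q$ and put

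$$
A=\begin{pmatrix}1&\alpha&\gamma\\ b&b\alpha+\kappa&b\gamma-\kappa u\end{pmatrix},\qquad z^*=(-\alpha u-\gamma,\,u,\,1)^\top .
$$

Then $Az^*=0$. Consider three experiments.

1. The number $\kappa$ is uniform and nonzero, and the sampled vectors are uniform on the line spanned by $z^*$.
2. We have $\kappa=0$, and the sampled vectors are uniform on the same line.
3. We have $\kappa=0$, and the sampled vectors are uniform on $\ker A$.

In Experiment 1, $A$ has rank two and the line is its kernel. In Experiment 3, $A$ has rank one. These are the two cases of the lemma.

To compare Experiments 1 and 2, take a challenge $([\alpha]_1,[b]_1,[c]_1)$ with $c=b\alpha+\kappa$. Draw $u,v$ uniformly and define $\gamma=-v-\alpha u$, which is uniform and independent of $(\alpha,b,\kappa,u)$. The rows of $A$ become $(1,\alpha,-v-u\alpha)$ and $(b,c,-vb-uc)$, so $[A]_1$ can be computed from the challenge. The vector $z^*=(v,u,1)^\top$ is known, so the samples can be drawn. The advantage is therefore at most $1/100$.

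To compare Experiments 2 and 3, take a challenge $([u]_2,[y]_2,[c]_2)$ with $c=uy+\kappa'$. Draw $\alpha,\gamma,b$, which determine $A$. For each sample, draw $r,r'$ uniformly and compute $[z]_2$, where

$$
z_3=r+r'y,\qquad z_2=ru+r'c=uz_3+r'\kappa',\qquad z_1=-\alpha z_2-\gamma z_3.
$$

This produces Experiment 2 if $\kappa'=0$ and Experiment 3 otherwise. The advantage is again at most $1/100$. ∎

## A.2 Encoding a Circuit in a Spin System

Fix a supercritical model from Example 1.1 or 1.2. We quote the following gadget. It was introduced by [Sly, 2010] and extended to the full supercritical ranges by [Galanis et al., 2014, 2016]. We state it in the form that [Cai et al., 2016] call *nearly-independent phase-correlated spins*.

**Lemma A.2** (Phase gadget). There are constants $0<\varphi_-<\varphi_+<1$ and $C_0$ with the following property. For an integer $t\ge1$ and $\epsilon\in(0,1)$, put $h=(2t/\epsilon)^{C_0}$. There is a graph $H$ with at most $h$ vertices and maximum degree at most $\Delta$. It has disjoint sets $U^+,U^-$ of $t$ *terminals* each, all of degree at most $\Delta-1$, and a *phase* function $Y:\{0,1\}^{V(H)}\to\{+,-\}$. Under the Gibbs measure $P$ on $H$, for both phases $y$ and all terminal configurations $\tau$,

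$$
\pi_y:=P(Y=y)\ge1/h,\qquad\left|\frac{P(\tau\mid y)}{Q^y(\tau)}-1\right|\le\epsilon .
$$

Here $Q^y$ is the product measure under which a terminal in $U^s$ equals $1$ with probability $\varphi_{sy}$.

The next lemma is the main step. It is unconditional.

**Lemma A.3.** Let $R$ be a circuit of size $s\ge2$, and let $0<\eta\le1/3$. There are graphs $G_a$ of maximum degree at most $\Delta$, whose numbers of vertices and edges do not depend on $a$, and a number $Z_0$, such that the following hold whenever $S_a\ne\emptyset$.

1. $G_a$ has at most $(s\log(1/\eta))^C$ vertices, and a circuit of size $(s/\eta)^C$ computes it from $a$.
2. $\big|Z(G_a)-Z_0-\log|S_a|\big|\le\log2$.
3. A circuit of size $(s/\eta)^C$, given $a$ and $\lceil\log(2/\eta)\rceil$ independent uniform elements of $S_a$, samples the Gibbs measure of $G_a$ to within $\eta$ in total variation.

*Proof.* **Step 1: clauses.** We may assume that $R$ is built from two-input AND gates and negations. Introduce a Boolean variable for each input and each AND gate, and a reference variable $o$. A clause $\mathrm{NAE}(\cdot,\cdot,\cdot)$ requires that its three literals are not all equal. For each gate $g=u\wedge v$, with $u,v$ literals, impose

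$$
\mathrm{NAE}(\neg g,u,o),\qquad\mathrm{NAE}(\neg g,v,o),\qquad\mathrm{NAE}(\neg u,\neg v,g).
$$

When $o=0$, these hold exactly when $g=u\wedge v$. Likewise, when $o=0$, the clause $\mathrm{NAE}(u,o,o)$ forces $u=1$. Use such clauses to fix the bits of $a$ and to force the output to be $1$.

The solutions with $o=0$ correspond bijectively to $S_a$, and the other solutions are their complements. There are thus $2|S_a|$ solutions.

**Step 2: a layered graph.** Replace a variable with $j$ occurrences by a path on $2j+2$ vertices, which alternately represent the variable and its negation. Reserve a separate pair of consecutive vertices for each occurrence, and let the occurrence use the one of the correct sign. For each clause, place a triangle on its three occurrences. Parallel edges are allowed. The resulting graph has an even number $w=O(s)$ of vertices.

Take $w$ copies of this graph as layers, and join corresponding vertices in consecutive layers. Call the result $\Lambda$. It has $N=w^2$ vertices and maximum degree at most $6$. Its numbers of edges and clause triangles do not depend on $a$.

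Call the path edges and the edges between layers *wires*. A coloring $y\in\{+,-\}^N$ *violates* a wire or a clause triangle if it makes it monochromatic. There are at most $3N$ such constraints. Let $m(y)$ be the number violated, and call $y$ a *ground state* if $m(y)=0$. In a ground state, the first layer is a solution of the clauses and each later layer is the complement of the preceding one. So there are exactly $2|S_a|$ ground states.

We claim that for $m\ge1$,

$$
\#\{y:m(y)=m\}\le2|S_a|\,(6N^2)^m. \tag{3}
$$

A coloring is determined by any one layer together with the set of violated constraints. If $m<w$, some layer has no internal violation and is therefore a solution. This gives at most $w\cdot2|S_a|\cdot(3N)^m$ colorings. If $m\ge w$, specifying the first layer arbitrarily gives at most $2^w(3N)^m\le(6N)^m$ colorings. Both bounds imply (3).

**Step 3: gadgets.** For an integer $r$ to be chosen, apply Lemma A.2 with $t=6r$ and $\epsilon=1/(10N)$. Replace each vertex $v$ of $\Lambda$ by a copy of $H$. For each edge $uv$ of $\Lambda$, add $r$ *links* between $U_u^+$ and $U_v^+$, and $r$ links between $U_u^-$ and $U_v^-$, using each terminal at most once. This defines a simple graph $G_a$ of maximum degree at most $\Delta$.

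The configurations of $G_a$ with phases $y$ and terminal spins $\tau$ have total weight

$$
e^{NZ(H)}\prod_v\pi_{y_v}P(\tau_v\mid y_v)\prod_{\text{links }ij}\psi(\tau_i,\tau_j). \tag{4}
$$

Let $W(y)$ be the sum of (4) over $\tau$ after each $P(\tau_v\mid y_v)$ is replaced by $Q^{y_v}(\tau_v)$. By the choice of $\epsilon$, the true weight of the phase vector $y$ lies between $0.9\,W(y)$ and $1.11\,W(y)$.

Let $\Psi_{yy'}>0$ be the mean of $\psi$ on independent Bernoulli spins with parameters $\varphi_y$ and $\varphi_{y'}$. In both models $\det\psi<0$. Hence $\det\Psi=(\varphi_+-\varphi_-)^2\det\psi<0$, and

$$
\rho:=\Psi_{++}\Psi_{--}/\Psi_{+-}^2<1.
$$

Since the links are disjoint,

$$
W(y)=e^{NZ(H)}\,\Psi_{+-}^{2r|E(\Lambda)|}\,\rho^{\,r\cdot\mathrm{mono}(y)}\prod_v\pi_{y_v},
$$

where $\mathrm{mono}(y)$ counts the monochromatic edges of $\Lambda$.

A satisfied triangle has one monochromatic edge and a violated triangle has three. So $\mathrm{mono}(y)$ takes a common value on ground states, and in general exceeds that value by at least $m(y)$. Next, the wires between layers $1$ and $2$, layers $3$ and $4$, and so on form a perfect matching. Each satisfied wire in this matching contributes $\pi_+\pi_-$ to $\prod_v\pi_{y_v}$, and each violated one contributes at most $h\pi_+\pi_-$. It follows that $W$ has a common value $W_0$ on ground states, independent of $a$, and that

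$$
W(y)\le W_0\,(h\rho^r)^{m(y)}. \tag{5}
$$

Since $h=(120rN)^{C_0}$, we can choose $r=O(\log(N/\eta))$ so that $6N^2h\rho^r\le\eta/6$. The graph then has at most $Nh$ vertices, and assertion 1 follows.

By (3) and (5),

$$
\sum_{y:\,m(y)\ge1}W(y)\le2|S_a|W_0\sum_{m\ge1}(\eta/6)^m\le2|S_a|W_0\cdot\eta/3 .
$$

This proves assertion 2 with $Z_0=\log(2W_0)$. It also shows that the phases form a ground state with probability at least $1-\eta/2$.

**Step 4: simulation.** We sample the Gibbs measure conditioned on that event. One attempt proceeds as follows.

* Use a uniform element of $S_a$ and a fair coin to form a uniform ground state $y$.
* Draw $\tau$ with probability proportional to $\prod_vQ^{y_v}(\tau_v)\prod_{\text{links}}\psi(\tau_i,\tau_j)$. This law is a product over links and unused terminals, and its normalizer is the same for all ground states.
* For each $v$, toss a coin with success probability $P(\tau_v\mid y_v)/\{(1+\epsilon)Q^{y_v}(\tau_v)\}$. Accept if all the coins succeed.
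* On acceptance, fill in each gadget independently from $P(\cdot\mid\tau_v,y_v)$.

Comparison with (4) shows that an accepted output has exactly the conditioned law. An attempt is accepted with probability at least $(1-2\epsilon)^N\ge4/5$. Hence all $\lceil\log(2/\eta)\rceil$ attempts fail with probability at most $\eta/2$, and the total error is at most $\eta$.

It remains to implement this by a small circuit. The pair $(y_v,\tau_v)$ takes only $2^{12r+1}=(s/\eta)^{O(1)}$ values. For each attempt, each $v$ and each such value, put an independent coin and an independent gadget configuration, with the laws above, into the auxiliary input. Do the same for the spins of each terminal and each possible link, for every choice of phases. None of these laws depends on $a$. The circuit evaluates $R$ to find $y$ and then looks up the entries it needs. ∎

## A.3 Smooth Potentials

**Lemma A.4.** Let $0<\beta_0<\beta$. There are a constant $L_0$ and a finite list of real-analytic potentials with the following property. Each $d$-vertex graph $G$ of maximum degree at most $\Delta$ determines a model $p_f\in\mathcal P_d(\Delta,\beta,L_0)$ on $G$, with potentials from the list, such that:

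1. $Z(f)-Z(G)$ depends only on $d$ and $|E|$, where $Z(G)$ refers to the Ising model with parameter $\beta_0$;
2. a sample from that Ising model can be converted into an exact sample from $p_f$ by $O(d)$ draws from a fixed finite family of distributions.

*Proof.* Write Ising spins as $\pm1$. Put $\theta=\tanh\beta$ and $c=(\tanh\beta_0/\theta)^{1/2}<1$. On $\{\pm1\}^\Delta$ define the strictly positive distribution

$$
\nu(\zeta)=\frac12\sum_{\sigma=\pm1}\prod_{l=1}^\Delta\frac{1+c\sigma\zeta_l}{2}.
$$

Choose distinct points $x_\zeta\in(0,1)$ and polynomials $P_l$ with $P_l(x_\zeta)=\zeta_l$. Set

$$
a_l(x)=\sin\big(\tfrac\pi2P_l(x)\big),\qquad K_\zeta(x)=\prod_{l=1}^\Delta\frac{1+\zeta_la_l(x)}2 .
$$

Then $K_\zeta\ge0$ and $K_\zeta(x_{\zeta'})=1\{\zeta=\zeta'\}$.

Let $\omega_\zeta$ be a Gaussian density centered at $x_\zeta$ and renormalized on $[0,1]$. As the variances shrink, the matrix with entries $\int K_\zeta\omega_{\zeta'}$ tends to the identity. For small enough variances, its inverse therefore maps $\nu$ to a positive vector. The corresponding combination $\omega$ of the $\omega_\zeta$ is positive and analytic, and it satisfies

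$$
\int_0^1\omega K_\zeta=\nu(\zeta)\qquad\text{for all }\zeta. \tag{6}
$$

At each vertex, number the incident edges in the order of their other endpoints. If edge $ij$ has number $l$ at $i$ and $l'$ at $j$, define

$$
f_i=\log\omega,\qquad f_{ij}(x_i,x_j)=\log\cosh\beta+\log\{1-\theta a_l(x_i)a_{l'}(x_j)\}.
$$

These potentials come from a finite analytic list. Also $|f_{ij}|\le\beta$, because $(1\pm\theta)\cosh\beta=e^{\pm\beta}$.

Give each vertex a vector $\zeta^i\in\{\pm1\}^\Delta$, and let $J(\zeta)=\prod_{ij\in E}(1-\theta\zeta^i_l\zeta^j_{l'})$. Consider the two nonnegative weights

$$
J(\zeta)\prod_i\frac12\prod_l\frac{1+c\sigma_i\zeta^i_l}{2}
\qquad\text{and}\qquad
J(\zeta)\prod_i\omega(x_i)K_{\zeta^i}(x_i).
$$

By (6), both have $\zeta$-marginal $J(\zeta)\prod_i\nu(\zeta^i)$, and hence the same total mass. Summing the first over $\zeta$ gives $2^{-d}\prod_{ij\in E}(1-\sigma_i\sigma_j\tanh\beta_0)$. This is $2^{-d}(1+\tanh\beta_0)^{|E|}$ times the Ising weight. Summing the second over $\zeta$ gives $(\cosh\beta)^{-|E|}e^{f(x)}$. This proves assertion 1.

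Given an Ising sample $\sigma$, draw $\zeta$ from its conditional law under the first weight. This law is a product over edges and unused coordinates. Then draw each $x_i$ independently from $\omega K_{\zeta^i}/\nu(\zeta^i)$. The pair $(x,\zeta)$ has law proportional to the second weight, so $x\sim p_f$. ∎

These potentials are elementary functions involving finitely many real constants. Circuits of size polynomial in $b$ therefore evaluate them to $b$ digits.

## A.4 Normalization and Risk

Fix one of the three supercritical classes. In the continuous case, choose a supercritical $\beta_0<\beta$ and take $L_0$ from Lemma A.4.

**Proposition A.5.** There is a constant $C$ with the following property. Suppose $k\ge10$, $T\ge d\ge(k\log T)^C$, $T\ge3$, and the pairing of index $k$ is $T^C$-secure. Put $g=d/(k\log T)^C$. Then there are an integer $Z_*$ and two distributions $\Pi_1,\Pi_2$ on $d$-dimensional models in the class such that:

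1. $Z\le Z_*-g$ under $\Pi_1$, and $Z\ge Z_*+g$ under $\Pi_2$;
2. a circuit of size $T$, given the model and independent samples from it, has advantage at most $1/25$ in distinguishing $\Pi_1$ from $\Pi_2$.

*Proof.* Apply Lemma A.3 to the circuit of Lemma A.1, with $\eta=1/(100T^2)$. For $C$ large, $G_a$ has $D\le(k\log T)^C/2$ vertices. Take $B=\lfloor d/D\rfloor\ge g$ disjoint copies of $G_a$, and add isolated vertices to reach $d$. In the continuous case, carry out this construction at $\beta_0$ and then apply Lemma A.4. The two distributions of $a$ define $\Pi_1$ and $\Pi_2$.

For a number $Z_1$ independent of $a$, the resulting model satisfies

$$
\big|Z-Z_1-B\log|S_a|\big|\le B\log2.
$$

Let $Z_*$ be the integer nearest to $Z_1+\frac32B\log q$. Since $q\ge2^{10}$, we have $B(\frac12\log q-\log2)-\frac12\ge B$. This gives assertion 1.

A circuit of size $T$ reads at most $T$ observations, and these require at most $T^2$ draws from $G_a$. By Lemma A.3, they can be simulated from uniform elements of $S_a$ with total error at most $1/100$. The required digits of the draws in Lemma A.4 can be tabulated in the auxiliary input as before.

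The simulator followed by the distinguisher has size $T^{O(1)}$, with an exponent that does not depend on $C$. For $C$ large, Lemma A.1 bounds its advantage by $2/100$. Adding the simulation error in each of the two cases gives $4/100$. ∎

*Proof of Theorems 2.2(b) and 2.3.* Choose $c$ so that $T=d^c$ bounds the circuit size of the algorithm followed by a comparison with an integer. Let $k=\lfloor d^{\delta/(2C)}\rfloor$, with $C$ from Proposition A.5 and, without loss of generality, $\delta<1$. Then $T^C$ is polynomial in $k$, so the proposition applies for all large $d$. Moreover $g/d^{1-\delta}\to\infty$.

Suppose the error probability were below $2/5$ on every model. Testing whether $\widehat Z>Z_*$ would then have advantage at least $1/5$, a contradiction. ∎

Under the subexponential assumption, take instead $k=\lceil(\log d)^{2/c_0}\rceil$. Then $\exp(k^{c_0})\ge T^C$ for large $d$, and $g\ge d/(\log d)^{C'}$ with $C'$ independent of $c$. Using this choice here and in the next two proofs gives Remark 2.6.

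*Proof of Corollary 2.4.* The entropy equals $Z-\mathbb E_pf(X)$, where in the discrete case $f$ is the log weight. Since $|f(X)|\le Cd$, a sample of size $O(d^2)$ estimates $\mathbb E_pf(X)$ to within $1$ with probability $0.99$. An entropy estimator violating the corollary would thus contradict the theorems with $\delta/2$ in place of $\delta$. ∎

*Proof of Theorem 2.5(c).* For a held-out observation $X$, put $\xi=\log p(X)-\ell(X)$. By (2), $\mathbb Ee^{-\xi}\le1$ for every model in the class. Consequently

$$
\mathbb P(\xi<-3)\le e^{-3}<0.05,\qquad\mathbb E\max(-\xi,0)\le1.
$$

A polynomial-size circuit computes a number $\widetilde Z$ within $1$ of $f(X)-\ell(X)=Z+\xi$. Choose $T$ and $k$ for this circuit as above.

Under $\Pi_2$ and for large $d$, the event $\widetilde Z\ge Z_*$ has probability at least $0.95$. By Proposition A.5 it has probability at least $0.9$ under $\Pi_1$, where it implies $\xi\ge g-1$. The average risk under $\Pi_1$ is therefore at least $0.9(g-1)-1$. This exceeds $d^{1-\delta}$ for large $d$. ∎

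# B Proofs of the Upper Bounds

## B.1 Normalization

Let $\theta=\tanh\beta$, and suppose $(\Delta-1)\theta<1$. The same condition appears in the analysis of belief propagation [Ihler et al., 2005]. We combine a recursive coupling in the style of [Goldberg et al., 2005] with spectral independence [Anari et al., 2020; Feng et al., 2021], in the variance form of [Chen and Eldan, 2022]. Only boundedness of the potentials is used.

In this section a *model* has maximum degree at most $\Delta$, edge potentials bounded by $\beta$, and arbitrary bounded measurable vertex potentials. Conditioning on some coordinates gives a model on the others. Put

$$
D(\mu,\mu')=\sum_j\mathrm{TV}(\mu_j,\mu'_j),\qquad K_0=\frac{\theta}{1-(\Delta-1)\theta},
$$

where $\mu_j$ is the $j$th marginal.

**Lemma B.1.** Suppose two models $\mu,\mu'$ differ only in the potential of a vertex $v$ of degree at most $\Delta-1$, and the difference takes values in $[-2\beta,2\beta]$. Then $D(\mu,\mu')\le K_0$.

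*Proof.* The ratio $d\mu'_v/d\mu_v$ has mean one under $\mu_v$ and lies in an interval $[a,as^2]$ with $s=e^{2\beta}$. Bounding the convex function $(x-1)_+$ by its chord gives

$$
\mathrm{TV}(\mu_v,\mu'_v)\le\frac{(1-a)(as^2-1)}{a(s^2-1)}\le\frac{s-1}{s+1}=\theta .
$$

We now induct on the number of vertices. The law of the remaining coordinates given $X_v=x$ is the same under $\mu$ and $\mu'$. Replacing $x$ by $x'$ changes the potentials of at most $\Delta-1$ neighbors, each by a function with values in $[-2\beta,2\beta]$. Each neighbor has degree at most $\Delta-1$ once $v$ is removed. Making these changes one at a time, the induction hypothesis bounds the distance between the two conditional laws by $(\Delta-1)K_0$.

Couple $\mu_v$ and $\mu'_v$ optimally. The joint convexity of $D$ gives $D(\mu,\mu')\le\theta+\theta(\Delta-1)K_0=K_0$. ∎

**Lemma B.2.** Let $K=\lceil1+2\Delta K_0\rceil$. For every model $\mu$ and every $F\in L^2(\mu)$,

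$$
\sum_i\operatorname{var}\mathbb E[F\mid X_i]\le K\operatorname{var}F.
$$

*Proof.* By Lemma B.1, the laws of the other coordinates given $X_i=x$ and given $X_i=x'$ are within $\Delta K_0$ in $D$. Averaging over $x'$ gives $\sum_{j\ne i}\mathrm{TV}(\mu_j(\cdot\mid X_i=x),\mu_j)\le\Delta K_0$.

Let $g_i=\mathbb E[F\mid X_i]-\mathbb EF$. Using $|g_ig_j|\le(g_i^2+g_j^2)/2$,

$$
\sum_{i\ne j}\mathbb Eg_ig_j\le\sum_i\sum_{j\ne i}\int g_i^2\,d|\mu_{ij}-\mu_i\otimes\mu_j|\le2\Delta K_0\sum_i\mathbb Eg_i^2 .
$$

Thus $\operatorname{var}\sum_ig_i\le K\sum_i\mathbb Eg_i^2$. Since $\sum_i\mathbb Eg_i^2=\operatorname{cov}(F,\sum_ig_i)$, the result follows from Cauchy–Schwarz. ∎

*Proof of Theorem 2.2(a).* The conditional law of any $K$ or fewer coordinates given the rest can be sampled by rejection from the uniform law, with constant acceptance probability. If $d\le K$, this samples $p_f$ directly.

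Otherwise, let $v_m$ be the average of $\mathbb E\operatorname{var}(F\mid X_{S^c})$ over sets $S$ of size $m$. Applying Lemma B.2 to the conditional model on $S$ gives $v_{m-1}\ge(1-K/m)v_m$. Therefore

$$
v_K\ge\binom dK^{-1}\operatorname{var}F\ge d^{-K}\operatorname{var}F .
$$

The left side is the Dirichlet form of the Gibbs sampler that redraws $K$ uniformly chosen coordinates. Its transition operator is an average of orthogonal projections, so it is positive semidefinite, with spectral gap at least $d^{-K}$. The uniform law has density at most $e^{Cd}$ with respect to $p_f$. Started there, the sampler is within $\eta'$ of $p_f$ in total variation after $O(d^K(d+\log(1/\eta')))$ steps.

The same holds for $p_{sf}$ with $0\le s\le1$, and

$$
Z(f)=\int_0^1\mathbb E_{p_{sf}}f(X)\,ds .
$$

Draw $s$ uniformly, sample $X$ from $p_{sf}$ with $\eta'=\epsilon/(Cd)$, and record $f(X)$. Since $|f|\le Cd$, Hoeffding's inequality shows that the average of $O(d^2\epsilon^{-2}\log(2/\eta))$ independent repetitions has the required accuracy. ∎

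## B.2 Estimation

*Proof of Theorem 2.5(a).* We fit a piecewise constant exponential series by pseudolikelihood [Besag, 1975]. Divide $[0,1]$ into $m$ equal cells. Let $\Theta$ be the convex set of cellwise constant potentials $g$ on the complete graph satisfying

$$
|g_i|\le L,\qquad|g_{ij}|\le\beta,\qquad\sum_j\|g_{ij}\|_\infty\le\Delta\beta\quad\text{for each }i .
$$

For $p=p_f$ and for every $p_g$ with $g\in\Theta$, the conditional density of one coordinate given the others lies in $[1/M,M]$, where $M=e^{2(L+\Delta\beta)}$. Bivariate marginals therefore lie in $[M^{-2},M^2]$.

The loss $s_g(x)=-\sum_i\log p_g(x_i\mid x_{-i})$ is convex in at most $d^2m^2$ parameters. It is bounded by $Cd$ and is $2d^2$-Lipschitz in the maximum norm of the parameters. Its excess risk is

$$
\mathcal E(g)=\mathbb E[s_g-s_f]=\sum_i\mathbb E\,\mathrm{KL}\big(p_f(\cdot\mid X_{-i})\mid p_g(\cdot\mid X_{-i})\big).
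$$

Averaging the true potentials over cells gives an element of $\Theta$ with $\mathcal E\le Cd/m$. Fix $\eta\in(0,1)$, and apply Hoeffding's inequality over a net of $\Theta$. With $m$ and $n$ polynomial in $d/\eta$, an $\eta^2/4$-approximate empirical minimizer $\widehat g$ satisfies $\mathcal E(\widehat g)\le\eta^2$ with probability at least $1-\eta$. The ellipsoid method finds such a minimizer in polynomial time. We work on this event.

Let $u=\widehat g-f$, and let $A_i$ integrate out coordinate $i$ under Lebesgue measure. Write the ANOVA decomposition $u=u_0+\sum_iu_i^\circ+\sum_{i<j}u_{ij}^\circ$, so that

$$
u^\circ_{ij}=(I-A_j)(I-A_i)u,\qquad(I-A_i)u=u_i^\circ+\sum_ju_{ij}^\circ .
$$

For densities $r,r'\ge1/M$ on $[0,1]$,

$$
\mathrm{KL}(r\mid r')\ge\int(\sqrt r-\sqrt{r'})^2\ge\frac1{4M}\int\log^2(r/r').
$$

Hence $\|(I-A_i)u\|_{L^2(p)}\le2M\eta$. Each $A_j$ has norm at most $\sqrt M$ on $L^2(p)$. It follows that, in Lebesgue norm, $\|u_{ij}^\circ\|_2\le C_1\eta$ and $\|u_i^\circ\|_2\le Cd\eta$, where $C_1$ depends only on $M$.

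Now delete every edge with $\|\widehat g_{ij}^{\,\circ}\|_2\le C_1\eta$, moving the additive part of its potential into the vertex potentials and discarding constants. Call the result $\widehat f$. If its graph has degree above $\Delta$, set $\widehat f=0$ instead. In all cases the graph has degree at most $\Delta$, $|\widehat f_{ij}|\le\beta$ and $|\widehat f_i|\le L+\Delta\beta$. In particular, the bivariate marginals of $p_{\widehat f}$ are bounded by a constant.

On the good event, every non-edge is deleted, so the degree check is passed. The deletions leave the univariate ANOVA terms unchanged and change each bivariate term by at most $C_1\eta$. Therefore

$$
\mathrm{KL}(p\mid p_{\widehat f})\le\mathrm{KL}(p\mid p_{\widehat f})+\mathrm{KL}(p_{\widehat f}\mid p)=\int(\widehat f-f)(p_{\widehat f}-p)\le Cd^2\eta .
$$

On the complementary event the divergence is at most $Cd$. Taking $\eta=\epsilon/(Cd^2)$ completes the proof. ∎

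*Proof of Theorem 2.5(b).* Take $\widehat f$ from part (a), and let $c_1$ be a constant with $|\widehat f|\le c_1d$. Apply the algorithm of Section B.1 to $\widehat f$, with accuracy $\epsilon$ and failure probability $\epsilon e^{-2c_1d}$. Clip its output $\widehat Z$ to $[-c_1d,c_1d]$. Conditionally on the data,

$$
\mathbb Ee^{Z(\widehat f)-\widehat Z}\le e^\epsilon+\epsilon\le e^{2\epsilon},\qquad\mathbb E[\widehat Z-Z(\widehat f)]\le2\epsilon .
$$

Thus $\ell=\widehat f-\widehat Z-2\epsilon$ is valid and has risk at most $5\epsilon$. Replacing $\epsilon$ by $\epsilon/5$ gives the result. ∎
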